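# Growth Exponents of Decentralized Adaptive Gains in a Laterally Coupled Multi-Loop Thermosyphon System Tracking Periodic References

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tandem of $N$ thermosyphon loops, coupled through positive definite matrices, tracks reference temperatures by the decentralized law $u_i=-k_ie_i$, $\dot k_i=\beta_ie_i^2$, where $e_i$ is the local error. Dey and Wu simulated this law and reported a steady-state error. We ask what becomes of the gains when the references are smooth and periodic, or are finite sums of sinusoids. The errors of the controlled loops in fact tend to zero. When all loops are controlled, only a discrete set of growth rates is possible: each gain either converges or satisfies
$$k_i(t)=c_i\,t^{3^{-n}}+\kappa_i+o(1)$$
for a positive integer $n$. A finite recursion gives $n$, $c_i$ and $\kappa_i$, and none of them depends on the initial data. For positive momentum coupling and large enough Rayleigh numbers, a tandem of $2^D-1$ loops with suitably chosen constant references and learning rates displays all the exponents $1/3,1/9,\dots,3^{-D}$. Conversely, for constant references in the model of Dey and Wu, $n=O(\log^4N)$. Without thermal coupling this improves to $n=O(\log N)$, which is the correct order.

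## 1 Introduction

In a large interconnected system with unknown parameters, the simplest adaptive strategy lets every subsystem raise its own feedback gain for as long as it sees an error. If the target is a motion of the uncontrolled system, the control can die out and the gains can settle. Other targets require a lasting control effort, which proportional feedback supplies only through a lasting error or a growing gain. The subsystems also disturb one another, so growth in one controller may cause growth in others.

We study this effect in the laterally coupled thermosyphon system of Dey and Wu [1], which extends the double loop of [2]. Loop $i$ has a fluid velocity $x_i$ and two temperature states $y_i,z_i$. With $\circ$ denoting the componentwise product, the equations are
$$
\begin{cases}
\dot x=p\,(y-Mx),\\
\dot y=Rx-x\circ z-Py+u,\\
\dot z=x\circ y-Tz,
\end{cases}
\qquad M=I+\gamma L,\quad P=I+\sigma L,\quad T=I+\eta L. \tag{1}
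$$
Here $p>0$, and $R$ is the diagonal matrix of the Rayleigh numbers $R_i>0$. The matrix $L$ is given by $(Lx)_i=2x_i-x_{i-1}-x_{i+1}$ with $x_0=x_1$ and $x_{N+1}=x_N$. The constants $\gamma$ and $\eta$ measure the momentum and thermal coupling.

The model of [1] is the case $\sigma=0$. We also allow coupling through the $y$-states, of the kind studied for two loops in [3], since it gives a useful comparison. Throughout, $M$, $P$ and $T$ are assumed positive definite. This covers all nonnegative couplings and the range of negative $\eta$ found in [1].

Given reference signals $r_i$, the tracking controller of [1] is
$$
u_i=-k_ie_i,\qquad \dot k_i=\beta_ie_i^2,\qquad e_i=y_i-r_i, \tag{2}
$$
with learning rates $\beta_i>0$ and $k_i(0)\ge0$. The stability analysis in [1], like that for two and three loops in [4,5], concerns stabilization of an equilibrium. Tracking is examined in [1] by simulation. The middle loop of three follows a sinusoid, and the remaining error is interpreted as a steady-state error caused by its neighbors. A persistent error, however, makes $k_i$ grow without bound. This leads to our question: *which of the $N$ gains diverge, and at what rates can they do so?*

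The law (2) is a decentralized form of the Byrnes–Willems stabilizer [6]. Convergence of such gains for undisturbed linear plants is treated in [7]. That disturbances make adaptive parameters drift is classical [8,9,10], and [8] contains explicit scalar examples. The usual response is to prevent drift by leakage or a dead zone [8,11,12]. Exact tracking with an unbounded gain and a bounded input is known in funnel control [13].

For a single channel, the likely rate is easy to guess. A persistent forcing gives $e\sim1/k$, so $\dot k\sim k^{-2}$ and $k\sim t^{1/3}$. We claim no novelty for this cube root. Our subject is what happens next in a network. The error $t^{-1/3}$ is not square integrable, so it can drive a second gain to infinity, whose error can drive a third, while all of them act back on the first. We know of no earlier work that determines the resulting rates.

Our results are as follows. First, for bounded references with bounded derivatives, the error of every controlled loop tends to zero, even next to uncontrolled chaotic loops (Theorem 2.1). The error seen in [1] is therefore a slow transient.

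Second, suppose that all loops are controlled and that the references are smooth and periodic, or are finite sums of sinusoids. Then every divergent gain grows with one of the exponents $1/3,1/9,1/27,\dots$ (Theorem 2.4). This is the main result. It holds for every solution and determines each divergent gain up to $o(1)$.

Third, for $\sigma=0$, $\gamma>0$ and $R_i>1+2\gamma$, every one of these exponents occurs in a long enough tandem with tuned references and learning rates (Theorem 3.1). With constant references, the number of exponents in such a tandem is at most polylogarithmic in $N$ (Theorem 3.2). Coupling through the $y$-states, in contrast, can produce $N$ different exponents.

Section 2 proves the growth law and applies it to examples. Section 3 relates the number of exponents to the length of the tandem, and Section 4 concludes.

## 2 Laterally Coupled Multi-Loop System under Adaptive Tracking

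The errors of the closed-loop system (1), (2) satisfy
$$
\dot e_i=-k_ie_i+g_i,\qquad g=Rx-x\circ z-Py-\dot r. \tag{3}
$$
The letter $C$ denotes positive constants that may depend on the solution but not on $t$.

### 2.1 Convergence of the Tracking Errors

In this subsection only, some loops may be left uncontrolled. For those we set $r_i=\beta_i=k_i=0$, so that (3) still holds.

**Theorem 2.1.** *Let $r$ be continuously differentiable, with $r$ and $\dot r$ bounded. Every solution of (1), (2) exists for all $t\ge0$, and $x,y,z,u$ are bounded. For each controlled loop, $e_i(t)\to0$ and $e_i\in L^4(0,\infty)$.*

*Proof.* We adapt the classical shifted quadratic function for the Lorenz equations [14]. Let $\mu>0$ be a lower bound for the eigenvalues of $M,P,T$. Put $\bar r=\sup_{i,t}|r_i(t)|$, $q=1+\bar r^2/\mu^2$, $\bar z_i=R_i+q$ and $w=z-\bar z$. Consider
$$V=\frac12\Big(\frac qp|x|^2+|e|^2+|w|^2\Big).$$
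The cubic terms and the terms in $x^\top e$ cancel in $\dot V$, leaving
$$
\begin{aligned}
\dot V={}&-q\,x^\top Mx-e^\top Pe-w^\top Tw+w^\top(r\circ x)-\sum_ik_ie_i^2\\
&+q\,x^\top r-e^\top(Pr+\dot r)-w^\top T\bar z .
\end{aligned}
$$
We have $|w^\top(r\circ x)|\le\frac\mu2|w|^2+\frac{\bar r^2}{2\mu}|x|^2$, so the first line is at most $-\frac\mu2(|x|^2+|e|^2+|w|^2)$. The second line is linear in $(x,e,w)$ with bounded coefficients. Hence $\dot V\le C-V/C$, and $x,y,z,g$ are bounded. The gains grow at most linearly, so the solution is global.

Fix a controlled loop. If $k_i$ is bounded, then $u_i$ and $\dot e_i$ are bounded and $e_i\in L^2$. Barbălat's lemma gives $e_i\to0$. If $k_i\to\infty$, we use
$$\dot u_i=-k_i(u_i+g_i)-\beta_ie_i^3 .$$
Once $k_i\ge1$, the quantity $|u_i|$ decreases whenever it exceeds $\sup|g_i|+\beta_i\sup|e_i|^3$. Thus $u_i$ is bounded and $e_i=-u_i/k_i\to0$.

In both cases $|e_i|\le C/(1+k_i)$. Therefore $e_i^4\le C\dot k_i/(1+k_i)^2$, which is integrable. ∎

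### 2.2 Recursive Relations for the Levels of the Loops

From now on all loops are controlled, and all $r_i$ belong to a class $\mathcal F$. This is either the class of smooth functions with a given period, or the class of finite sums of sinusoids with arbitrary frequencies, constants included.

In both cases $\mathcal F$ is an algebra of bounded functions, closed under differentiation. An exponentially stable linear system with constant coefficients and forcing in $\mathcal F$ has exactly one solution in $\mathcal F$. Every $f\in\mathcal F$ has a time average $\langle f\rangle$, and $\langle f^2\rangle>0$ unless $f\equiv0$. Since $f-\langle f\rangle$ has a bounded primitive, integration by parts gives
$$
\int_1^ts^{b-1}f(s)\,ds=\frac{\langle f\rangle}{b}\,t^b+O(1),\qquad 0<b\le1. \tag{4}
$$

Let $(x^*,z^*)$ be the solution in $\mathcal F$ of $\dot x^*=p(r-Mx^*)$, $\dot z^*=x^*\circ r-Tz^*$, and put
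$$
\phi^{(0)}=Rx^*-x^*\circ z^*-Pr-\dot r. \tag{5}
$$
Perfect tracking requires the input $-\phi^{(0)}$. To describe the effect of a small error profile $E\in\mathcal F^N$, let $(\Xi,Z)$ be the solution in $\mathcal F$ of
$$
\dot\Xi=p(E-M\Xi),\qquad \dot Z=x^*\circ E+r\circ\Xi-TZ, \tag{6}
$$
and define
$$
\mathcal AE=R\,\Xi-z^*\circ\Xi-x^*\circ Z-PE. \tag{7}
$$

Starting from $U_0=\{1,\dots,N\}$, define for $n=1,2,\dots$
$$
\begin{aligned}
&S_n=\{i\in U_{n-1}:\phi_i^{(n-1)}\not\equiv0\},\qquad U_n=U_{n-1}\setminus S_n,\\
&c_i=\Big(3^n\beta_i\big\langle(\phi_i^{(n-1)})^2\big\rangle\Big)^{1/3},\qquad E_i^{(n)}=\phi_i^{(n-1)}/c_i\qquad(i\in S_n),\\
&E_i^{(n)}=0\quad(i\notin S_n),\qquad \phi^{(n)}=\mathcal AE^{(n)}.
\end{aligned} \tag{8}
$$
Let $S_{D+1}$ be the first of the sets $S_n$ that is empty, so that $0\le D\le N$. The loops in $S_n$ are said to have *level* $n$. The loops in $U_D$ have no level. The recursion does not involve the initial data.

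We work on $t\ge1$. We write $\|f\|_t$ for the norm in $L^2(1,t)$, and $f\simeq h$ if $f-h\in L^2(1,\infty)$. The relevant scales are
$$\theta_n(t)=t^{(3^{-n}-1)/2}.$$
They satisfy $\theta_0=1$, $\theta_{n-1}=t^{3^{-n}}\theta_n$ and $\|\theta_n\|_t^2=3^n(t^{3^{-n}}-1)$. None of them is square integrable. The next lemma shows that the nonlinear terms are.

**Lemma 2.2.** *There is a linear operator $\mathcal G$ on continuous functions $[1,\infty)\to\mathbb R^N$ such that $\|\mathcal Gf\|_t\le C\|f\|_t$ and*
$$
g\simeq\phi^{(0)}+\mathcal Ge,\qquad \mathcal G(\theta_nE)\simeq\theta_n\,\mathcal AE \tag{9}
$$
*for every solution of (1), (2), every $E\in\mathcal F^N$ and every $n\ge1$.*

*Proof.* Let $\mathcal Gf$ be the output (7) of system (6), with input $f$ in place of $E$ and zero state at $t=1$. System (6) is a cascade of two exponentially stable systems with bounded coupling. This gives the norm bound. It also shows that changing the initial state, or adding an $L^2$ forcing, changes the output by an $L^2$ function.

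The differences $\xi=x-x^*$ and $\zeta=z-z^*$ satisfy
$$
\begin{aligned}
&\dot\xi=p(e-M\xi),\qquad \dot\zeta=x^*\circ e+r\circ\xi-T\zeta+\xi\circ e,\\
&g=\phi^{(0)}+R\xi-z^*\circ\xi-x^*\circ\zeta-Pe-\xi\circ\zeta .
\end{aligned}
$$
By Theorem 2.1, $e$ is bounded and lies in $L^4$. Hence $\xi\in L^4$, and then $\zeta\in L^4$. The products $\xi\circ e$ and $\xi\circ\zeta$ are therefore in $L^2$, which proves the first relation in (9).

The pair $\theta_n(\Xi,Z)$ solves (6) with input $\theta_nE$ and the additional forcing $\dot\theta_n(\Xi,Z)\in L^2$. This proves the second. ∎

### 2.3 Growth Law of the Adaptive Gains

We first show that one controller converts a forcing of size $\theta_{n-1}$ into an error of size $\theta_n$. The remainder must be in $L^2$, since a larger remainder could produce further exponents in the other loops.

**Lemma 2.3.** *Let scalar functions $e$ and $k\ge0$ satisfy $\dot e=-ke+g$ and $\dot k=\beta e^2$ on $[1,\infty)$, where $\beta>0$, $g$ is continuous and $e$ is bounded.*

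*(a) We have $\|e\|_t^3\le C(1+\|g\|_t)$.*

*(b) Let $n\ge1$ and $a=3^{-n}$. Suppose that $g=\theta_{n-1}\phi+h$, where $\phi\in\mathcal F$, $\phi\not\equiv0$ and $\|h\|_t=O(t^{a/2})$. Put $c=(\beta\langle\phi^2\rangle/a)^{1/3}$. Then*
$$k=ct^a+O(1),\qquad e\simeq\theta_n\phi/c .$$

*(c) If in addition $\|h-\theta_n\psi\|_t=o(t^{a/2})$ for some $\psi\in\mathcal F$, then*
$$k=ct^a+c\,\frac{\langle\phi\psi\rangle}{\langle\phi^2\rangle}+o(1).$$

*Proof.* Put $v=ke$. Then
$$
k(t)=k(1)+\beta\|e\|_t^2,\qquad k(t)^3=k(1)^3+3\beta\|v\|_t^2 . \tag{10}
$$

(a) By (10), $\|e\|_t^3\le C(1+\|v\|_t)$. We integrate $\frac{d}{dt}(ke^2/2)=-v^2+vg+\beta e^4/2$ and use $e^4\le Ce^2$ to obtain
$$\|v\|_t^2\le C+\|v\|_t\|g\|_t+C\|v\|_t^{2/3}.$$
Hence $\|v\|_t\le C(1+\|g\|_t)$, and (a) follows.

(b) Put $g_0=\theta_{n-1}\phi$. Then $|g_0|+|\dot g_0|\le C\theta_{n-1}\le C$, and (4) gives
$$3\beta\|g_0\|_t^2=c^3t^{3a}+O(1).$$
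Multiplying $g_0=\dot e+v-h$ by $g_0$ and integrating by parts yields
$$\|g_0\|_t^2\le C+Ct^{3a/2}\big(\|e\|_t+\|v\|_t+\|h\|_t\big).$$
By (10), $t^{3a/2}\le C(1+k^{3/2}+t^{a/2})$. Thus $k\ge t^a/C$ from some time $t_0$ on.

Next let $w=v-g_0=h-\dot e$. It satisfies $\dot w=k(h-w)+\beta e^3-\dot g_0$. Since $\dot k\ge0$, for $t\ge t_0$ we have
$$\frac{d}{dt}\frac{w^2}{2k}\le-w^2+w\Big(h+\frac{\beta e^3}{k}-\frac{\dot g_0}{k}\Big).$$
Here $e^6/k^2\le C\dot k/k^2$ is integrable on $[t_0,\infty)$, and $|\dot g_0/k|\le C\theta_n$. Integration gives $\|w\|_t=O(t^{a/2})$. Substituting $v=g_0+w$ in (10), we find
$$
k^3=c^3t^{3a}+6\beta\int_1^tg_0w\,ds+O(t^a). \tag{11}
$$
The integral is $O(t^{2a})$ by the Cauchy–Schwarz inequality. Hence $k=ct^a+O(1)$.

For $t\ge t_0$ we now write
$$e-\frac{\theta_n\phi}{c}=\frac wk+g_0\Big(\frac1k-\frac1{ct^a}\Big).$$
The integral of $w^2/k^2$ over $[2^j,2^{j+1}]$ is $O(2^{-ja})$, which is summable in $j$. The last term is $O(t^{-(1+a)/2})$. Both terms on the right are therefore in $L^2(t_0,\infty)$.

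(c) We evaluate the integral in (11) using $w=h-\dot e$. Since $\theta_{n-1}\theta_n=t^{2a-1}$, formula (4) gives
$$\int_1^tg_0h\,ds=\frac{\langle\phi\psi\rangle}{2a}\,t^{2a}+o(t^{2a}).$$
Because $\dot\theta_{n-1}$ is integrable, integration by parts and (b) give
$$
\int_1^tg_0\dot e\,ds=O(1)-\int_1^t\theta_{n-1}\dot\phi\,e\,ds=-\frac1c\int_1^ts^{2a-1}\phi\dot\phi\,ds+O(t^{3a/2}).
$$
The last integral is bounded by (4), since $\langle\phi\dot\phi\rangle=0$. Thus
$$k^3=c^3t^{3a}+\frac{3\beta\langle\phi\psi\rangle}{a}\,t^{2a}+o(t^{2a}).$$
Taking cube roots proves (c). ∎

**Theorem 2.4.** *Suppose that all loops are controlled and $r\in\mathcal F^N$. Then the following holds for every solution of (1), (2). If loop $i$ has level $n$, then*
$$
k_i(t)=c_i\,t^{3^{-n}}+\kappa_i+o(1),\qquad 
\kappa_i=c_i\,\frac{\langle\phi_i^{(n-1)}\phi_i^{(n)}\rangle}{\langle(\phi_i^{(n-1)})^2\rangle}, \tag{12}
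$$
*and*
$$
e_i\simeq\theta_nE_i^{(n)}. \tag{13}
$$
*If loop $i$ has no level, then $k_i(t)$ converges to a finite limit.*

*Proof.* We prove (13) by induction on the level. Let $1\le n\le D+1$, and assume (13) for all levels below $n$. Write $U=U_{n-1}$, and let $e^U$ be the vector $e$ with its components outside $U$ replaced by zero. Then $e\simeq\sum_{m=1}^{n-1}\theta_mE^{(m)}+e^U$, and Lemma 2.2 gives
$$
g\simeq\sum_{m=0}^{n-1}\theta_m\phi^{(m)}+\mathcal Ge^U. \tag{14}
$$
For $i\in U$, the recursion (8) shows that $\phi_i^{(m)}\equiv0$ for $m\le n-2$. Hence
$$
g_i\simeq\theta_{n-1}\phi_i^{(n-1)}+(\mathcal Ge^U)_i,\qquad i\in U. \tag{15}
$$

Suppose first that $n\le D$, and put $a=3^{-n}$. Applying Lemma 2.3(a) to every $i\in U$, we obtain
$$\|e^U\|_t^3\le C\big(t^{3a/2}+\|e^U\|_t\big).$$
It follows that $\|e^U\|_t=O(t^{a/2})$, and the same bound holds for $\mathcal Ge^U$. By (15), Lemma 2.3(b) applies to each $i\in S_n$ with $\phi=\phi_i^{(n-1)}$. This proves (13) at level $n$.

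Suppose now that $n=D+1$. The first term on the right of (15) then vanishes for all $i\in U$, and Lemma 2.3(a) gives $\|e^U\|_t^3\le C(1+\|e^U\|_t)$. Thus $e^U\in L^2$, and the gains of the loops without a level converge.

Relation (14) has now become $g\simeq\sum_{m=0}^D\theta_m\phi^{(m)}$. For a loop $i$ of level $n$, this reads
$$g_i\simeq\theta_{n-1}\phi_i^{(n-1)}+\theta_n\phi_i^{(n)}+O(\theta_{n+1}).$$
Lemma 2.3(c) with $\psi=\phi_i^{(n)}$ yields (12). ∎

In particular, a divergent gain forgets its initial value: the difference between its values along any two solutions tends to zero. The proofs so far have not used the tandem structure, and they hold for arbitrary symmetric positive definite $M$, $P$ and $T$.

The first case of the next corollary corresponds to the last experiment of [1], when the outer loops run (2) with zero reference. In the other two cases, the goal is the uniform steady convection of identical loops, but one loop is heated at a different rate.

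**Corollary 2.5.** *Suppose that all loops are controlled, and fix a loop $j$. The following statements hold for all learning rates.*

*(i) Let $\sigma=0$ and $\gamma>0$. If $r_j=\alpha\sin\omega t$ with $\alpha\omega\ne0$, and $r_i=0$ for $i\ne j$, then all $N$ gains grow like $t^{1/3}$.*

*For (ii) and (iii), let $R_i=R_0>1$ for $i\ne j$, let $R_j\ne R_0$, and let $r_i=\sqrt{R_0-1}$ for all $i$.*

*(ii) If $\sigma=0$, $\gamma>0$, $\eta\ge0$ and $R_0>2+2\eta$, then $k_j$ grows like $t^{1/3}$ and every other gain grows like $t^{1/9}$.*

*(iii) If $\sigma>0$ and $\gamma=\eta=0$, then $k_i$ grows like $t^{3^{-1-|i-j|}}$.*

*Proof.* (i) By the cofactor formula, an entry of the inverse of a tridiagonal matrix is, up to sign, a product of off-diagonal entries and principal minors divided by the determinant. The principal minors of $M+(\mathrm i\omega/p)I$ are nonzero because $M$ is real symmetric. So its inverse has no zero entry, and every $x_i^*$ is a nonzero sinusoid of frequency $\omega$.

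The same argument for $T+2\mathrm i\omega I$ shows that $z_i^*$ is a constant plus a nonzero sinusoid of frequency $2\omega$, provided $\eta\ne0$ or $i=j$. Then $x_i^*z_i^*$ contains the frequency $3\omega$, which no other term of (5) contains. If $\eta=0$ and $i\ne j$, then $\phi_i^{(0)}=R_ix_i^*$. Hence every loop has level 1.

(ii) Here $x^*=r$ and $z_i^*=R_0-1$. Thus $\phi_i^{(0)}=(R_i-R_0)r_i$ and $S_1=\{j\}$. On constant vectors, the rows $i\neq j$ of $\mathcal A$ are those of
$$M^{-1}-(R_0-1)\,T^{-1}(I+M^{-1})-P. \tag{16}$$
The entries of $M^{-1}$ are positive and those of $T^{-1}$ are nonnegative. Moreover, $(T^{-1})_{ii}\ge1/T_{ii}\ge1/(1+2\eta)$. For $i\ne j$, the $(i,j)$ entry of (16) is therefore at most
$$\Big(1-\frac{R_0-1}{1+2\eta}\Big)(M^{-1})_{ij}<0 .$$
Thus every loop $i\ne j$ has level 2.

(iii) Again $S_1=\{j\}$. The matrix (16) is now tridiagonal with off-diagonal entries $\sigma$. A loop at distance $n\ge1$ from $j$ has exactly one neighbor at distance $n-1$, so no cancellation occurs in (8). By induction, $S_{n+1}=\{i:|i-j|=n\}$. ∎

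## 3 Lateral Coupling and the Number of Levels

We now return to the model of [1], in which $\sigma=0$ and $\gamma>0$. Its loops interact through states that are not actuated, so the error of one loop can reach all the others at once, as in Corollary 2.5(ii). One might then expect $1/3$ and $1/9$ to be the only exponents. However, the errors at one level can cancel at selected loops, and this can be repeated at every level.

**Theorem 3.1.** *Let $\sigma=0$, $\gamma>0$, $D\ge2$ and $N=2^D-1$, and suppose that $R_i>1+2\gamma$ for all $i$. There are constant references and positive learning rates such that loop $i$ has level $n$ exactly when $i$ is an odd multiple of $2^{n-1}$. Along every solution, the growth exponents of $k_1,k_2,\dots,k_N$ are then*
$$\tfrac13,\ \tfrac19,\ \tfrac13,\ \tfrac1{27},\ \tfrac13,\ \tfrac19,\ \tfrac13,\ \tfrac1{81},\ \dots$$

*Proof.* Let $Q_n$ be the set of multiples of $2^n$ in $\{1,\dots,N\}$, and let $O_n=Q_{n-1}\setminus Q_n$. For $1\le n\le D$, removing $Q_n$ cuts the tandem into intervals, which we call the *gaps* of $Q_n$. Each gap contains exactly one element of $O_n$. We say that a vector *alternates* on a set if its entries there, read from left to right, have the strict signs $+,-,+,\dots$

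We use the following construction. Choose one index, called a source, in each gap of $Q_n$. The principal submatrix of $M$ on a gap has an entrywise positive inverse. On each gap, let $\Xi$ be a multiple of the column of this inverse that belongs to the source, and let $\Xi=0$ on $Q_n$. Take the first multiple to be $1$. Determine the others successively by requiring $\Xi_{i-1}+\Xi_{i+1}=0$ at each $i\in Q_n$. Then $\Xi$ is strictly positive and strictly negative on successive gaps. The vector $M\Xi$ is supported on the sources and alternates on them.

For $n<D$, let $\Xi'$ be this vector for $Q_n$ with sources $O_n$. Let $\Xi''$ be the vector for $Q_{n+1}$, with each source chosen in $O_n$. For small $\varepsilon>0$, the vector $\Xi^{(n)}=\Xi'+\varepsilon\Xi''$ has two properties:

- $M\Xi^{(n)}$ is supported on $O_n$ and alternates there, because $\varepsilon$ is small.
- $\Xi^{(n)}$ alternates on $O_{n+1}$ and vanishes on $Q_{n+1}$, because $\Xi'$ vanishes on $Q_n$.

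Now put $x_i^*=\alpha\sin(\pi i/2)$ and $r=Mx^*$, so that $r_i=M_{ii}x_i^*$. Since $z^*=T^{-1}(x^*\circ r)=O(\alpha^2)$, we can fix $\alpha>0$ with $R_i-z_i^*>1+2\gamma\ge M_{ii}$ for all $i$. Then
$$\phi_i^{(0)}=(R_i-z_i^*-M_{ii})\,x_i^*,$$
so $\phi^{(0)}$ alternates on $O_1$ and vanishes on $Q_1$.

Suppose inductively that $U_{n-1}=Q_{n-1}$, and that $\phi^{(n-1)}$ alternates on $O_n$ and vanishes on $Q_n$. Then $S_n=O_n$ and $U_n=Q_n$. If $n=D$, we choose the one remaining learning rate arbitrarily and are done. If $n<D$, we set
$$\beta_i=\frac{\phi_i^{(n-1)}}{3^n\,(M\Xi^{(n)})_i^3},\qquad i\in O_n .$$
These numbers are positive because both vectors alternate on $O_n$. By (8), $E^{(n)}=M\Xi^{(n)}$. For $i\in Q_n$ we have $x_i^*=0$ and $E_i^{(n)}=0$, so (7) gives
$$\phi_i^{(n)}=(R_i-z_i^*)\,\Xi_i^{(n)}.$$
Hence $\phi^{(n)}$ alternates on $O_{n+1}$ and vanishes on $Q_{n+1}$, which completes the induction. ∎

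This construction uses exponentially many loops, whereas Corollary 2.5(iii) with $j=1$ produces $D$ levels from $D$ loops. The next theorem shows that very long tandems are unavoidable when $\sigma=0$ and the references are constant.

**Theorem 3.2.** *Let $\sigma=0$ and $\gamma>0$, and let the references be constant. For all Rayleigh numbers and learning rates, the number of levels satisfies*
$$D\le2\,(2\log_2N+3)^4 .$$
*If $\eta=0$, or if $x_i^*=0$ for every loop of level at least two (as in the proof of Theorem 3.1), then*
$$D\le6\log_2N+7 .$$

*Proof.* We may assume $D\ge2$. All vectors in (8) are constant. Let $(\Xi,Z)$ be the response (6) to a constant vector $E$. Extend it by $\Xi_0=\Xi_1$ and $\Xi_{N+1}=\Xi_N$, and likewise for $Z$. At every index $i$ with $E_i=0$ we have
$$
\begin{aligned}
(1+2\gamma)\,\Xi_i&=\gamma(\Xi_{i-1}+\Xi_{i+1}),\\
(1+2\eta)\,Z_i&=\eta(Z_{i-1}+Z_{i+1})+r_i\Xi_i,
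\end{aligned} \tag{17}
$$
and $(\mathcal AE)_i$ is the value of the linear functional $\lambda_i=(R_i-z_i^*)\Xi_i-x_i^*Z_i$.

If $\eta\ne0$, we regard $\lambda_i$ as a functional on the four-dimensional space $\mathcal H$ of sequences that satisfy (17) for all $1\le i\le N$, with no boundary conditions. In the two special cases of the theorem, $\lambda_i$ reduces to a fixed multiple of $\Xi_i$ for every loop of level at least two. There we take $\mathcal H$ instead to be the two-dimensional solution space of the first recurrence. In each case the following property holds.

$(\ast)$ *If an interval $J$ contains a loop $i$ of level $n\ge2$ and no loop of level $n-1$, then $\lambda_i$ is not in the span of the $\lambda_j$ with $j\in J$ of level greater than $n$.*

Indeed, $E^{(n-1)}$ vanishes on $J$. By continuing the recurrences outward from $J$, we find an element of $\mathcal H$ on which $\lambda_j$ takes the value $\phi_j^{(n-1)}$ for each $j\in J$ of level at least two. This value is nonzero at level $n$ and zero at all greater levels, which proves $(\ast)$.

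For $n\ge2$, let $\nu_n(J)$ be the number of distinct levels $\ge n$ that occur in $J$. Let $\rho_n(J)$ be the dimension of the span of the $\lambda_i$ with $i\in J$ of level $\ge n$. Let $f_\rho$ be the maximum of $\nu_n(J)$ over all $n\ge2$ and all intervals $J$ with $\rho_n(J)\le\rho$. Taking $J=\{i\}$ in $(\ast)$ shows that these $\lambda_i$ are nonzero, so $f_0=0$.

Fix $\rho\ge1$ and put $s=2(f_{\rho-1}+2)$. We claim that, for every integer $l\ge0$,
$$
\rho_n(J)\le\rho\ \text{ and }\ \nu_n(J)>ls\quad\Longrightarrow\quad|J|\ge2^l. \tag{18}
$$
This is clear for $l=0$. For $l\ge1$, consider the $s$ greatest levels that occur in $J$. Let $J_1$ be the shortest initial segment of $J$ containing $s/2$ of them. The remaining segment $J_2$ then contains at least $s/2$ of them as well.

Let $J'$ be either segment, and let $m$ be the least of these $s$ levels that occurs in $J'$. Then $\nu_{m+1}(J')>f_{\rho-1}$, so $\rho_{m+1}(J')\ge\rho$. The functionals of the loops in $J'$ of level greater than $m$ therefore span those of all loops in $J$ of level at least $n$. By $(\ast)$, applied repeatedly, $J'$ contains every level from $m$ down to $n$. Hence
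$$\nu_n(J')\ge\nu_n(J)-s>(l-1)s .$$
By induction, each segment has at least $2^{l-1}$ elements. This proves (18).

Put $\ell=\lfloor\log_2N\rfloor+1$. Since $2^\ell>N$, (18) gives
$$f_\rho\le2\ell\,(f_{\rho-1}+2),\qquad\text{and hence}\qquad f_\rho+2\le(2\ell+1)(f_{\rho-1}+2).$$
Taking $J$ to be the whole tandem, we obtain $D-1\le f_4\le2(2\ell+1)^4-2$. This proves the first bound.

In the two special cases, consider a solution of the first recurrence in (17) that vanishes at two different indices. It vanishes between them by diagonal dominance, and hence everywhere. Any two of the functionals $\lambda_i$ of level at least two are thus independent. It follows that $f_1\le1$ and $D-1\le f_2\le6\ell$, which proves the second bound. ∎

For $\eta=0$ and constant references, Theorems 3.1 and 3.2 show that the shortest tandem with a gain growing like $t^{3^{-D}}$ has between $2^{(D-7)/6}$ and $2^D-1$ loops.

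## 4 Conclusions

For bounded references with bounded derivatives, the decentralized tracking law of [1] has no steady-state error and uses a bounded input, but its gains may diverge. When all loops are controlled and the references are smooth and periodic, or are finite sums of sinusoids, the recursion (8) describes this divergence completely. Its exponents are powers of $1/3$, and all of them occur. In the model of [1], one sinusoidal reference drives every gain to infinity like $t^{1/3}$. Under the conditions of Corollary 2.5(ii), one wrongly heated loop is singled out by its exponent $1/3$, against $1/9$ for all the others. Our examples with smaller exponents in that model require tuned learning rates.

Three questions remain open. For $\eta\ne0$ and constant references, we have only placed the largest number of levels between the orders $\log N$ and $\log^4N$. For time-varying references, we have no bound better than $D\le N$. Finally, when some loops are uncontrolled, Theorem 2.1 still applies, but we have not determined the possible exponents.
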